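# A Short Rank Based Proof of a Tail Bound Based on Sample Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** While Cantelli's inequality is stated in terms of true moments, a controller designed from data has only sample moments to work with. Priore and Oishi bounded the probability that a new observation exceeds the sample mean by $\lambda$ sample standard deviations. Their proof, like the proofs of related two-sided bounds, adds the new observation to the sample and then converts between two sets of sample statistics. We give a proof that needs no conversion. One use of the Cauchy–Schwarz inequality shows that such an observation has high rank, and symmetry shows that high rank is rare. The proof covers every $\lambda>0$ and every sample size $N_s\ge2$. It assumes only that the samples and the new observation are exchangeable and that the sample standard deviation is almost surely positive. Probability is taken jointly over the samples and the new observation. The proof also yields a smaller bound, which is attained by an exchangeable distribution whenever $\lambda^2>1/(N_s-1)$.

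## I. Introduction

Autonomous systems must often satisfy safety constraints with a prescribed probability, although the disturbances acting on them are known only through samples. A convenient response is to tighten each constraint by a multiple of the sample standard deviation. Justifying this requires a tail bound that holds for finite samples from an arbitrary distribution. Priore and Oishi [1, Theorem 1] proved such a bound and built a chance constrained planning method on it.

Bounds of this type go back to Saw, Yang, and Mo [2], who obtained a two-sided Chebyshev inequality with estimated mean and variance. Stellato, Van Parys, and Goulart [3] extended it to random vectors, and Troffaes and Basu [4] gave a one-sided inequality under exchangeability and boundedness. The proofs in [1] and [3] follow a common plan, which originates with [2]. The new observation is pooled with the samples and standardized by the pooled statistics. A moment inequality is applied, and the result is translated back through update formulas for the mean and variance. Most of the algebra lies in this translation.

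In contrast, rank based methods make no use of moments. They underlie distribution-free tolerance limits [5] and conformal prediction [6], and have been applied to chance constraints [7]. Konijn [8] compared the intervals of [2] with intervals based on order statistics. Separately, it is classical that the mean and standard deviation of a list of numbers bound its order statistics [9], [10]. This is Cantelli's inequality for the empirical distribution.

We combine these last two ideas. Both are standard, as is the Cauchy–Schwarz proof of Cantelli's inequality that we use, and we claim none of them. Our contribution is *a proof of [1, Theorem 1] that never forms pooled statistics*. It is self-contained, and it handles ties and distributions without moments with no separate cases.

Section II fixes notation and the statement to be proved. Section III gives the theorem and shows when it is tight. Section IV compares the argument with earlier ones, and Section V concludes. The complete proof is in Appendix A.

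## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

Our notation follows [1]. Bold symbols are random, bracketed superscripts index samples, and $\mathbb{N}_{[a,b]}=\{a,\dots,b\}$. Random variables are *exchangeable* if permuting them does not change their joint distribution. Independent and identically distributed (i.i.d.) random variables are exchangeable.

### B. Problem Formulation

Consider real samples $\boldsymbol{x}^{[1]},\dots,\boldsymbol{x}^{[N_s]}$, with $N_s\ge2$, and a new observation $\boldsymbol{x}=\boldsymbol{x}^{[0]}$. The sample statistics exclude the new observation:

$$
\hat{\mathbb{E}}[\boldsymbol{x}]=\frac1{N_s}\sum_{i=1}^{N_s}\boldsymbol{x}^{[i]},\qquad
\hat{\mathrm{Std}}(\boldsymbol{x})=\sqrt{\frac1{N_s}\sum_{i=1}^{N_s}\big(\boldsymbol{x}^{[i]}-\hat{\mathbb{E}}[\boldsymbol{x}]\big)^2}. \tag{1}
$$

**Assumption 1.** The variables $\boldsymbol{x}^{[0]},\dots,\boldsymbol{x}^{[N_s]}$ are exchangeable.

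**Assumption 2.** $\hat{\mathrm{Std}}(\boldsymbol{x})>0$ almost surely.

Assumption 1 is weaker than the i.i.d. hypothesis of [1], and Assumption 2 is also made there.

**Problem 1.** Under Assumptions 1–2, show that for every $\lambda>0$ the probability of $\boldsymbol{x}-\hat{\mathbb{E}}[\boldsymbol{x}]\ge\lambda\,\hat{\mathrm{Std}}(\boldsymbol{x})$ is at most

$$
f(\lambda)=\frac{(\sqrt{N_s+1}+\lambda)^2}{\lambda^2N_s+(\sqrt{N_s+1}+\lambda)^2}. \tag{2}
$$

For i.i.d. data, this is exactly [1, Theorem 1].

## III. Methods

We solve Problem 1 by counting the samples that lie below the new observation. If $\boldsymbol{x}$ exceeds the sample mean by $\lambda$ sample standard deviations, then at least a fraction $\lambda^2/(1+\lambda^2)$ of the samples lie strictly below it. By symmetry, $\boldsymbol{x}$ is no more likely than any sample to rank this high.

### A. Establishing the Sample Bound

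The following theorem is proved in Appendix A.

**Theorem 1.** *Let $N_s\ge2$ and let Assumptions 1–2 hold. For any $\lambda>0$, set $m=\lceil N_s\lambda^2/(1+\lambda^2)\rceil$. Then*

$$
\mathbb{P}\Big(\boldsymbol{x}-\hat{\mathbb{E}}[\boldsymbol{x}]\ge\lambda\,\hat{\mathrm{Std}}(\boldsymbol{x})\Big)\;\le\;1-\frac{m}{N_s+1}\;<\;f(\lambda). \tag{3}
$$

Applying the theorem to the negated variables gives the same bounds for the lower tail.

As in the proof in [1], the probability in (3) is over the samples and the new observation together. It cannot in general be read as conditional on the samples. For example, take i.i.d. data uniform on $[0,1]$. With positive probability, all samples lie in $[0,\delta]$. The conditional tail probability is then at least $1-(1+\lambda)\delta$, which exceeds $f(\lambda)$ for small $\delta$.

### B. Tightness

The next lemma is not needed for Problem 1. It shows that the short argument loses nothing.

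**Lemma 1.** *Let $N_s\ge2$ and $\lambda^2>1/(N_s-1)$. Some distribution satisfying Assumptions 1–2 makes the first inequality in (3) an equality.*

*Proof.* The condition on $\lambda$ gives $2\le m\le N_s$. We let $(\boldsymbol{x}^{[0]},\dots,\boldsymbol{x}^{[N_s]})$ be a uniformly random permutation of a fixed list, so Assumption 1 holds.

If $m<N_s$, the list has $m$ zeros and $N_s+1-m$ ones. Each value occurs at least twice, so Assumption 2 holds. With probability $1-m/(N_s+1)$ we have $\boldsymbol{x}=1$, and then

$$
\frac{\boldsymbol{x}-\hat{\mathbb{E}}[\boldsymbol{x}]}{\hat{\mathrm{Std}}(\boldsymbol{x})}=\frac{m/N_s}{\sqrt{m(N_s-m)}/N_s}=\sqrt{\frac{m}{N_s-m}}\ge\lambda .
$$

If $m=N_s$, the list is $1,\dots,N_s,M$ with $M>N_s$. Its entries are distinct, so Assumption 2 holds. For large $M$, the event in (3) occurs whenever $\boldsymbol{x}=M$, which has probability $1/(N_s+1)=1-m/(N_s+1)$.

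In both cases, Theorem 1 supplies the reverse inequality. ∎

These distributions are not i.i.d., and we make no tightness claim for the i.i.d. class.

## IV. Results

### A. Comparison of Proofs

The proof in [1] has five steps:

1. Express the pooled mean through the original mean.
2. Express the pooled variance through the original statistics.
3. Use symmetry to find the mean and variance of the pooled standardized residual.
4. Apply Cantelli's inequality to that residual.
5. Convert the threshold $\lambda$ into a threshold $\kappa$ for the pooled residual.

In [1], step 5 is a chain of event manipulations involving a triangle inequality. The most economical variant that we know solves for the threshold exactly, as [3] does in the two-sided case, and gives $\kappa^2=N_s\lambda^2/(N_s+1+\lambda^2)$. That variant still needs all five steps.

Appendix A removes steps 1, 2, and 5, along with the pooled residual itself. What remains is a count in place of step 3 and the single line (5) in place of step 4. Cantelli's inequality is not assumed. The saving arises because the pooled statistics serve only to make the problem symmetric in the $N_s+1$ observations, and ranks are symmetric already.

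This comparison is with the proofs as printed in [1] and [3]. We did not consult the full texts of [2], [4], and [8]. Since exact pooling also improves on $f$, we claim no priority for the smaller constant in (3).

### B. Comparison of Bounds

Table I evaluates both bounds in (3). Each tends to Cantelli's bound $1/(1+\lambda^2)$ as $N_s\to\infty$.

**Table I.** Tail bounds at $\lambda=5$, where $1/(1+\lambda^2)\approx0.0385$.

| $N_s$ | $f(\lambda)$ from [1] | $1-m/(N_s+1)$ |
|---|---|---|
| 10 | 0.2167 | 0.0909 |
| 100 | 0.0831 | 0.0396 |
| 1000 | 0.0510 | 0.0390 |

## V. Conclusions and Future Work

We proved the concentration inequality of Priore and Oishi using the Cauchy–Schwarz inequality and a count of ranks. The argument needs only exchangeability and an almost surely positive sample standard deviation. It gives the best possible bound under those assumptions when $\lambda^2>1/(N_s-1)$. We leave open how much the bound can be reduced for i.i.d. data.

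## Appendix

### A. Proof of Theorem 1

For $j\in\mathbb{N}_{[0,N_s]}$, let $\boldsymbol{r}_j$ be the number of values among $\boldsymbol{x}^{[0]},\dots,\boldsymbol{x}^{[N_s]}$ that are strictly smaller than $\boldsymbol{x}^{[j]}$. We begin with the standard rank bound [6], and include its proof.

**Lemma 2.** *Under Assumption 1, for every $m\in\mathbb{N}_{[1,N_s]}$,*

$$
\mathbb{P}(\boldsymbol{r}_0\ge m)\le1-\frac{m}{N_s+1}. \tag{4}
$$

*Proof.* Sort the values in nondecreasing order. Each of the first $m$ has fewer than $m$ values strictly below it, so at least $m$ of the $N_s+1$ events $\{\boldsymbol{r}_j<m\}$ always occur. These events are equally likely by exchangeability. Taking expectations gives $(N_s+1)\,\mathbb{P}(\boldsymbol{r}_0<m)\ge m$. ∎

*Proof of Theorem 1.* Write $\boldsymbol{d}=\boldsymbol{x}-\hat{\mathbb{E}}[\boldsymbol{x}]$ and $\boldsymbol{s}=\hat{\mathrm{Std}}(\boldsymbol{x})$, and suppose $\boldsymbol{d}\ge\lambda\boldsymbol{s}>0$. The $N_s$ gaps $\boldsymbol{g}_i=\boldsymbol{x}-\boldsymbol{x}^{[i]}$ have average $\boldsymbol{d}>0$ and mean square $\boldsymbol{d}^2+\boldsymbol{s}^2$, and exactly $\boldsymbol{r}_0$ of them are positive. Discarding the other gaps and applying the Cauchy–Schwarz inequality,

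$$
(N_s\boldsymbol{d})^2\le\Big(\sum_{i:\,\boldsymbol{g}_i>0}\boldsymbol{g}_i\Big)^2\le\boldsymbol{r}_0\,N_s(\boldsymbol{d}^2+\boldsymbol{s}^2)\le\boldsymbol{r}_0\,N_s\,\boldsymbol{d}^2(1+\lambda^{-2}). \tag{5}
$$

Hence $\boldsymbol{r}_0\ge N_s\lambda^2/(1+\lambda^2)$, and so $\boldsymbol{r}_0\ge m$. Since $\boldsymbol{s}>0$ almost surely, Lemma 2 gives the first inequality in (3). The second follows from

$$
\frac{m}{N_s+1}\ge\frac{N_s\lambda^2}{(N_s+1)(1+\lambda^2)}>\frac{N_s\lambda^2}{(N_s+1)(1+\lambda^2)+2\lambda\sqrt{N_s+1}}=1-f(\lambda). \qquad ∎
$$

## References

[1] S. Priore and M. Oishi, "Chance constrained stochastic optimal control based on sample statistics with almost surely probabilistic guarantees," arXiv:2303.16981, 2023.

[2] J. G. Saw, M. C. K. Yang, and T. C. Mo, "Chebyshev inequality with estimated mean and variance," *The American Statistician*, vol. 38, no. 2, pp. 130–132, 1984.

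[3] B. Stellato, B. P. G. Van Parys, and P. J. Goulart, "Multivariate Chebyshev inequality with estimated mean and variance," *The American Statistician*, vol. 71, no. 2, pp. 123–127, 2017. arXiv:1509.08398.

[4] M. C. M. Troffaes and T. Basu, "A Cantelli-type inequality for constructing non-parametric p-boxes based on exchangeability," in *Proc. ISIPTA*, PMLR vol. 103, pp. 386–393, 2019.

[5] S. S. Wilks, "Determination of sample sizes for setting tolerance limits," *Ann. Math. Statist.*, vol. 12, no. 1, pp. 91–96, 1941.

[6] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[7] Y. Zhao, X. Yu, M. Sesia, J. V. Deshmukh, and L. Lindemann, "Conformal predictive programming for chance constrained optimization," arXiv:2402.07407, 2024.

[8] H. S. Konijn, "Distribution-free and other prediction intervals," *The American Statistician*, vol. 41, no. 1, pp. 11–15, 1987.

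[9] D. M. Hawkins, "On the bounds of the range of order statistics," *J. Amer. Statist. Assoc.*, vol. 66, pp. 644–645, 1971.

[10] H. Wolkowicz and G. P. H. Styan, "Extensions of Samuelson's inequality," *The American Statistician*, vol. 33, no. 3, pp. 143–144, 1979.
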